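\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Branching Weighted Thresholding: The Sharp Restricted Isometry\\
Threshold for Weighted Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jo proved that Iterative Hard Weighted Thresholding converges linearly, up to
the noise level, when the weighted restricted isometry constant satisfies
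$\delta_{\omega,3s}<1/\sqrt{32}\approx0.177$. Each of its iterations solves a
knapsack problem exactly. We obtain an error bound of the same form whenever
$\delta_{\omega,3s}<\sqrt{2/3}\approx0.816$, and more generally whenever
$\delta_{\omega,ts}<\sqrt{1-1/t}$ for an integer $t\ge2$. The weights are
arbitrary. Our algorithm is deterministic and needs no exact projection. An
iteration costs a dimension-free number of matrix--vector products and nearly
linear additional time, although the constants are large. We show that no
algorithm with a dimension-free number of products per iteration has a larger
threshold, and that for general weights no convex regularizer reaches the
threshold $\sqrt{2/3}$.
\end{abstract}

\section{Introduction}
In many recovery problems some atoms are known in advance to be more plausible
than others. The weighted sparsity of Rauhut and Ward \cite{RW} expresses this
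by charging atom $j$ a price $\omega_j^2$ against a budget $s$. They proved
that weighted $\ell_1$ minimization recovers such signals if
$\delta_{\omega,3s}<1/3$ and $s\ge2\|\omega\|_\infty^2$. Jo \cite{Jo} adapted
Iterative Hard Thresholding (IHT) \cite{BD} to this model. The resulting
method, IHWT, converges linearly for all weights if
$\delta_{\omega,3s}<1/\sqrt{32}$. Its projection step is a 0--1 knapsack
problem, and the sorting surrogate tested in \cite{Jo} is not covered by the
theory there.

The unweighted theory has since advanced considerably. Foucart \cite{Fou}
relaxed the condition for IHT to $\delta_{3s}<1/\sqrt3$, and Zhao and Luo
\cite{ZL} relaxed it to $\delta_{3s}<(\sqrt5-1)/2\approx0.618$; see also
\cite{SL}. The latter proof carries over to IHWT with exact projections. For
$\ell_1$ minimization, Cai and Zhang \cite{CZ} found the sharp condition
$\delta_{ts}<\sqrt{1-1/t}$ for $t\ge4/3$; see \cite{Zh} for a recent matrix
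analogue. There are also further guarantees for weighted $\ell_1$ minimization
\cite{LL}, weighted greedy methods \cite{MB}, and model-based methods that
tolerate approximate projections under a more restrictive isometry assumption
\cite{HIS}. We know of no tractable method that has been shown to reach the
Cai--Zhang constant for general weights. Our contributions are as follows.
\begin{enumerate}
\item We introduce Branching Weighted Thresholding (BWT). For every weight
vector and every integer $t\ge2$, it satisfies an error bound of Jo's form
whenever $\delta_{\omega,ts}<\sqrt{1-1/t}$ (Theorem \ref{main}). Thus either of
$\delta_{\omega,3s}<\sqrt{2/3}$ and $\delta_{\omega,2s}<1/\sqrt2$ suffices. Up
to a factor depending only on $t$ and the isometry constant, an iteration costs
one product with $A$, one with $A^*$, and one sort.
\item We show that unequal weights create an obstruction absent from the
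unweighted problem. For certain weights, every convex regularizer fails at
$\delta_{\omega,3s}\le11/14<\sqrt{2/3}$ (Proposition \ref{convex}).
\item We prove that the threshold is sharp for algorithms with a dimension-free
number of products per iteration, for every power law
$\omega_j=j^{\alpha/2}$ (Theorem \ref{lower}).
\item Jo's error bound in the weighted $\ell_1$ norm assumes
$\|\omega\|_\infty^2\le s/2$. We need only $\|\omega\|_\infty^2\le ts$, which is
best possible (Corollary \ref{instance}).
\end{enumerate}

Section 2 collects the definitions and two tools. Section 3 describes BWT and
proves the upper and lower bounds. Section 4 treats the implementation and gives
a polynomial-time variant with moderate constants.

\section{Weighted Sparsity}
The definitions are those of \cite{RW}. We number the atoms so that
$1\le\omega_1\le\dots\le\omega_N$, and call an atom \emph{heavier} than another
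if its index is larger. For $T\subseteq[N]$ and $v\in\C^N$, let
\[
\omega(T)=\sum_{j\in T}\omega_j^2,\qquad
\|v\|_{\omega,0}=\omega(\supp v),\qquad
\|v\|_{\omega,1}=\sum_j\omega_j|v_j|.
\]
We call $v$ \emph{$(\omega,s)$-sparse} if $\|v\|_{\omega,0}\le s$, and we assume
$\omega_1^2\le s$. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\ov T$ for the complement of $T$, and $v_T$ for $v$ with its entries outside
$T$ set to zero. By Cauchy--Schwarz,
$\|v_T\|_{\omega,1}\le\sqrt{\omega(T)}\,\|v_T\|$.

\begin{definition}
The weighted restricted isometry constant $\delta_{\omega,k}$ of
$A\in\C^{m\times N}$ is the maximum of $\|A_T^*A_T-I\|$ over the column
submatrices $A_T$ with $\omega(T)\le k$.
\end{definition}

Our first tool is a weighted, probabilistic form of the polytope lemma of
\cite{CZ}, in the spirit of Maurey's empirical method.

\begin{lemma}\label{sample}
Let $k>0$, and suppose $\omega_j^2\le c$ on $\supp v$. There are a fixed set
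$D\subseteq\supp v$ and a random vector $\tilde v$ supported in $\supp v$ with
\[
\E\tilde v=v,\qquad \tilde v_D=v_D,\qquad \|\tilde v\|_{\omega,0}\le k+c,\qquad
\E\|\tilde v_{\ov D}\|^2\le\|v\|_{\omega,1}^2/k .
\]
\end{lemma}
\begin{proof}
Assume $v\neq0$. Put $\lambda=\|v\|_{\omega,1}/k$,
$q_j=\min\{1,|v_j|/(\lambda\omega_j)\}$ and $D=\{j:q_j=1\}$. Then $q$ lies in
the polytope $\{q'\in[0,1]^{\supp v}:\sum q'_j\omega_j^2\le k\}$, whose vertices
have at most one fractional coordinate. Draw a random vertex with mean $q$ and
round its fractional coordinate at random, preserving the mean. This gives a set
$T$ with $\Pr(j\in T)=q_j$ and $\omega(T)\le k+c$. Let $\tilde v_j=v_j/q_j$ on
$T$ and $\tilde v_j=0$ elsewhere. Then
$\E\|\tilde v_{\ov D}\|^2=\lambda\|v_{\ov D}\|_{\omega,1}\le\|v\|_{\omega,1}^2/k$.
\end{proof}

\begin{lemma}\label{rip}
Let $t\ge2$ and $\delta_{\omega,ts}\le\delta<1$.
\begin{enumerate}[(a)]
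\item If $\omega_j^2\le ts$ on $\supp v$, then
$\|Av\|\le\sqrt2\,(\|v\|+\|v\|_{\omega,1}/\sqrt s)$.
\item Let $V$ be a fixed set and $\tilde h$ a random vector with mean $h$ such
that $\omega(V\cup\supp\tilde h)\le ts$ almost surely. Then
$\|h_V\|\le\delta\,\E\|\tilde h\|+\sqrt2\,\|Ah\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\omega_j^2\le s$ on $\supp v$, Lemma \ref{sample} with $k=s$ gives
$\|Av\|^2\le\E\|A\tilde v\|^2\le2(\|v\|^2+\|v\|_{\omega,1}^2/s)$. An atom with
$s<\omega_j^2\le ts$ has column norm at most
$\sqrt2\le\sqrt2\,\omega_j/\sqrt s$, so the triangle inequality covers such
atoms.

(b) Almost surely $\re\langle Ah_V,A\tilde h\rangle\ge
\re\langle h_V,\tilde h\rangle-\delta\|h_V\|\|\tilde h\|$. Take expectations and
use $\|Ah_V\|\le\sqrt2\,\|h_V\|$.
\end{proof}

\section{Branching Weighted Thresholding: In Theory}
\subsection{Intuition and Background}
Let $h$ be the error of a weighted $\ell_1$ minimizer and $S$ the true support,
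so that $\|h_{\ov S}\|_{\omega,1}\le\sqrt s\,\|h_S\|$. Sampling $h_{\ov S}$ with
$k=(t-1)s$ and applying Lemma \ref{rip}(b) produces the constant
$\sqrt{1-1/t}$. However, the sample may exceed its budget by one atom, and one
atom may cost as much as $s$. This argument therefore needs an isometry of order
$(t+1)s$. The next result shows that some loss is unavoidable for any convex
program. It is related to the study of optimal convex regularizers in
\cite{TGV}.

\begin{prop}\label{convex}
Let $s=10$, and take eleven atoms with $\omega_j^2=3$ and six with
$\omega_j^2=7$. For every convex $f:\C^{17}\to\mathbb R$ there are a matrix $A$
with $\delta_{\omega,3s}\le11/14$ and an $(\omega,s)$-sparse $x$ that is not the
unique minimizer of $f$ on $\{u:Au=Ax\}$.
\end{prop}
\begin{proof}
Fix atoms $a$ and $b$ of prices $7$ and $3$. Let $h^1$ and $h^2$ both equal $-4$
at $a$ and $-2$ at $b$. Let $h^1$ equal $1$ on the other five atoms of price
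$7$, and $h^2$ equal $1$ on the other ten atoms of price $3$. All remaining
entries are zero. Suppose $\omega(T)\le30$. If $T$ contains $a$ and $b$, it
contains at most two further atoms of price $7$ and at most six of price $3$.
Otherwise it misses energy at least $4$. Hence $\|h^1_T\|^2\le22$ and
$\|h^2_T\|^2\le26$, while $\|h^1\|^2=25$ and $\|h^2\|^2=30$. Both ratios are at
most $22/25$. So for $h\in\{h^1,h^2\}$ the matrix
$\sqrt{25/14}\,(I-hh^*/\|h\|^2)$ annihilates $h$ and has
$\delta_{\omega,3s}\le11/14$. The same is true after any permutation preserving
the weights.

Suppose $f$ succeeds on all these matrices, and let $\bar f$ be its average over
those permutations. Let $x^1$ and $x^2$ be supported on $(a,b)$ with values
$(4,3)$ and $(5,1)$. The vector $x^1+h^1$ is nonnegative, and its sums over the
two weight classes are $(5,1)$. It is therefore a convex combination of permuted
copies of $x^2$. Likewise $x^2+h^2/4$ is a convex combination of permuted copies
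of $x^1$. We reach the contradiction
\[
\bar f(x^1)<\bar f(x^1+h^1)\le\bar f(x^2)<\bar f(x^2+h^2/4)\le\bar f(x^1).
\qedhere
\]
\end{proof}

We will handle the heaviest few atoms of $S$ separately. Each is imitated by a
\emph{substitute}, the lightest unused atom that correlates about as well with
the accumulated residual. A substitute costs no more than the atom it imitates,
so it cannot overrun the budget. If a substitute is itself one of the heavy true
atoms, we have found that atom in a short list and can branch on it. The rest of
the signal is fitted by soft thresholding, with an extra penalty on the largest
weight used. This penalty locates the boundary between heavy and light atoms
without a search over scales.

Guessing a few items and sacrificing one cheap block are classical devices in
approximation schemes \cite{Sa,HM}. Accumulating residuals is familiar from
linearized Bregman iterations \cite{YOGD}.

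\subsection{The Algorithm}
Fix an integer $t\ge2$ and $0\le\delta<\sqrt{1-1/t}$, and set
\[
\gamma=1-\delta\sqrt{\tfrac t{t-1}},\qquad
\frac1\eps=\Big\lceil\frac{6000}{\gamma(1-\delta)}\Big\rceil,\qquad
M=\eps^{-2},\qquad K=\eps^{-8},\qquad
\mathcal G=\eps^5\mathbb Z\cap[0,100/\eps].
\]
The algorithm first deletes all atoms with $\omega_j^2>s$. For a set $U$ define
\[
\mu_U(u)=\max\{\omega_j:j\in\supp u\setminus U\},\qquad
J_U(u)=\|u_{\ov U}\|_{\omega,1}+\eps^{-2}\mu_U(u),
\]
with $\max\emptyset=0$. Let $\Top(v)$ consist of the $\eps^{-11}$ heaviest atoms
with $|v_j|>\eps^5$, or of all such atoms if there are fewer. We put $\sgn0=1$.
Section 4 shows that $J_U$ can be minimized over a Euclidean ball in
$O(N\log N)$ operations. It also provides, at the same cost, a map $\Pi$ into
the $(\omega,s)$-sparse vectors such that
\begin{equation}\label{round}
\|x-\Pi(v)\|\le(1+\sqrt2)\|x-v\|\quad\text{for every $(\omega,s)$-sparse }x.
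\end{equation}

\paragraph{A run.} The inputs are data $y$, a center $z$ and a set $U$. Start
with $\zeta^0=0$, and for $i=1,\dots,M$ do the following.
\begin{enumerate}
\item Put $g=A^*\zeta^{i-1}$ and $a=z+g/200$.
\item Choose an integer $d$ with $|d|\le2/\eps$. Let $u^i$ minimize $J_U(u)$
subject to $\|u-a\|^2\le\|z-a\|^2+d$.
\item Choose a list of at most $K$ pairs $(\alpha,\beta)\in\mathcal G^2$, and set
$v^i=0$. For each pair in turn, select the lightest atom $j$ that has
$|g_j|\ge\beta$ and has not yet been selected in this run, and set
$v^i_j=\alpha\sgn g_j$.
\item Put $\zeta^i=\zeta^{i-1}+y-A(u^i+v^i)$.
\end{enumerate}
The run stops early if step 2 or 3 is impossible. A completed run returns the
\emph{candidate} $\bar u+\bar v$, where $\bar u=\frac1M\sum u^i$ and
$\bar v=\frac1M\sum v^i$. The \emph{suspects} of a run are the atoms of
$\Top(z)$, all atoms it selected in step 3 and, if it was completed, the atoms
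of $\Top(\bar u)$.

\paragraph{The search.} Given $(y,z)$, build a tree whose root is $U=\emptyset$.
At each node $U$, perform the run for every possible sequence of choices. If
$|U|<K$, create a child $U\cup\{j\}$ for every suspect $j\notin U$ of these runs.

\paragraph{The iteration.} BWT starts at $x^0=0$. Let $r_n=\|y-Ax^n\|$. If
$r_n=0$, keep $x^{n+1}=x^n$. Otherwise put $R=2r_n/\sqrt{1-\delta}$ and search
with input $(y/R,x^n/R)$. Among $x^n$ and the vectors $R\,\Pi(c)$, where $c$
ranges over all candidates, let $x^{n+1}$ be one of least residual. Neither the
noise level nor the norm of the signal is required.

\subsection{Performance Guarantees}
\subsubsection{Convergence to a Neighborhood}
Let $y=Ax+e$ with $x$ and $e$ arbitrary, and let $x^s$ be a best
$(\omega,s)$-sparse approximation of $x$ in $\ell_2$. The main theorem of
\cite{Jo} says that if $\delta_{\omega,3s}<1/\sqrt{32}$, the IHWT iterates satisfy
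\begin{equation}\label{bound}
\|x-x^n\|\le2^{-n}\|x^s\|+\|x-x^s\|+C\,\|A(x-x^s)+e\|
\end{equation}
with $C=4.34$. We extend the range of \eqref{bound} to its limit, at the price of
a larger $C$.

\begin{theorem}\label{main}
Let $t\ge2$ be an integer and $0\le\delta<\sqrt{1-1/t}$. There are constants $C$
and $Q$, depending only on $t$ and $\delta$, with the following property. For all
$\omega$ and $s$, all $A$ with $\delta_{\omega,ts}\le\delta$, and all $x$ and
$e$, the BWT iterates are $(\omega,s)$-sparse and satisfy \eqref{bound} for every
$n\ge0$. Each iteration uses at most $Q$ products with $A$ or $A^*$ and
$Q(m+N\log N)$ further arithmetic operations, comparisons and square roots. One
may take $C=2/(\eps\sqrt{1-\delta})$.
\end{theorem}

The next two lemmas analyze a single search. In them we assume
$\delta_{\omega,ts}\le\delta$ and use this notation:
\begin{enumerate}
\item $x$ and $z$ are $(\omega,s)$-sparse, $y=Ax+e$, $\|x-z\|\le1$,
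$\|e\|\le\eps$, and $S=\supp x$.
\item List $S$ from heaviest to lightest. If $|S|<K$, let $H_0=S$ and
$B_0=L=\emptyset$. Otherwise cut the first $K$ atoms into $\eps^{-2}$ consecutive
blocks of size $\eps^{-6}$. One block $B_0$ has $\|(x-z)_{B_0}\|\le\eps$. Let
$H_0$ and $L$ be the parts of $S$ before and after it.
\item $F=H_0\cup B_0$ and $b=\omega(B_0\cup L)$.
\item $U$ is a largest node of the search tree that is contained in $F$.
\item $H=H_0\setminus U$, $B=B_0\setminus U$, $x'=x_{L\cup U}$ and $e'=e+Ax_B$.
Thus $y=Ax'+Ax_H+e'$.
\end{enumerate}
Every atom of $L$ is lighter than the $\eps^{-6}$ atoms of $B_0$. Hence
\begin{equation}\label{split}
|F|\le K,\qquad \omega(H)+b\le s,\qquad \omega_j\le\eps^3\sqrt b\quad(j\in L).
\end{equation}
By the maximality of $U$, \emph{no run at $U$ has a suspect in $H\cup B$}.

Suppose $\|v-x\|\le10$. At most $100\eps^{-10}$ atoms outside $S$ have
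$|v_j|>\eps^5$, and $F$ consists of the $|F|\le K$ heaviest atoms of $S$. Since
$K+100\eps^{-10}\le\eps^{-11}$, every $j\in F$ with $|v_j|>\eps^5$ lies in
$\Top(v)$. As $\eps^5\sqrt K=\eps$, we conclude that
\begin{equation}\label{top}
\|v-x\|\le10\ \text{ and }\ \Top(v)\cap(H\cup B)=\emptyset
\quad\Longrightarrow\quad\|v_{H\cup B}\|\le\eps .
\end{equation}
This applies to $v=z$, and gives
\begin{equation}\label{small}
\|x_{H\cup B}\|\le2,\qquad\|z-x'\|\le2,\qquad\|x_B\|\le2\eps,\qquad\|e'\|\le4\eps .
\end{equation}

\begin{lemma}\label{run}
Some run at $U$ is completed and has the following properties:
\begin{enumerate}[(i)]
\item $\|y-A(\bar u+\bar v)\|\le50\eps$ and $\|\bar u_H\|\le\eps$;
\item $\|\bar u_{\ov S}\|_{\omega,1}\le\sqrt b\,(\|(x-\bar u)_L\|+\eps)$, and
$\omega_j^2\le\eps b$ for $j\in\supp\bar u\setminus S$;
\item $\|v^i\|\le\|x_H\|$ and $\|v^i\|_{\omega,0}\le\omega(H)$ for all $i$, and
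$\|\bar v\|\le2\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho_i=\|u^i-x'\|$. We specify the choices step by step so as to maintain
\begin{equation}\label{inv}
\|\zeta^i\|^2+50\sum_{l\le i}\rho_l^2\le2500\,i .
\end{equation}
Suppose this holds for $i-1$. Then $\zeta=\zeta^{i-1}$ has norm at most $50/\eps$.

\emph{The choice in step 2.} Take $d=\lceil\|x'-a\|^2-\|z-a\|^2\rceil$. The
quantity being rounded equals
$\|z-x'\|^2+\frac1{100}\re\langle\zeta,A(z-x')\rangle$. Since $z-x'$ is
$(\omega,2s)$-sparse, its modulus is at most $4+\sqrt2/\eps$, so $d$ is allowed.
With this choice $x'$ is feasible, and \eqref{split} gives
\begin{equation}\label{pen}
J_U(u^i)\le J_U(x')\le\|x_L\|_{\omega,1}+\eps\sqrt b .
\end{equation}
Subtracting $\|u^i_L\|_{\omega,1}$ and using $\omega(L)\le b$, we get
\begin{equation}\label{cone}
\|u^i_{\ov{L\cup U}}\|_{\omega,1}+\eps^{-2}\mu_U(u^i)\le\sqrt b\,(\rho_i+\eps).
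\end{equation}
In particular $\|x'-u^i\|_{\omega,1}\le\sqrt s\,(2\rho_i+\eps)$, and Lemma
\ref{rip}(a) yields
\begin{equation}\label{Au}
\|A(x'-u^i)\|\le\sqrt2\,(3\rho_i+\eps).
\end{equation}
We also have $\|u^i-a\|^2-\|x'-a\|^2\le1$, that is,
\[
\rho_i^2+2\re\langle u^i-x',x'-z\rangle+\tfrac1{100}\re\langle g,x'-u^i\rangle\le1 .
\]
The middle term is at least $-4\rho_i\ge-8-\rho_i^2/2$. Therefore
\begin{equation}\label{light}
2\re\langle g,x'-u^i\rangle\le1800-100\rho_i^2 .
\end{equation}

\emph{The choice in step 3.} For each $j\in H$ take the pair $(\alpha_j,\beta_j)$
obtained by rounding $(|x_j|,|g_j|)$ down to multiples of $\eps^5$. These pairs
are allowed, because $\|x_H\|\le2$ and
$\|g_H\|\le\sqrt2\,\|\zeta\|\le50\sqrt2/\eps$. Selected atoms are suspects, so no
atom of $H$ is ever selected. Thus $j$ itself is eligible when its pair is
processed. The selection therefore succeeds and returns an atom no heavier than
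$j$. It follows that $\|v^i\|_{\omega,0}\le\omega(H)$, $\|v^i\|\le\|x_H\|$, and
\begin{equation}\label{heavy}
\re\langle g,x_H-v^i\rangle\le\sum_{j\in H}(|x_j||g_j|-\alpha_j\beta_j)
\le\eps^5\sqrt K\,(\|x_H\|+\|g_H\|)\le71 .
\end{equation}

\emph{The invariant.} We have $\zeta^i=\zeta+\Delta$ with
$\Delta=A(x'-u^i)+A(x_H-v^i)+e'$. By \eqref{small} and \eqref{Au},
\[
\|\Delta\|\le\sqrt2\,(3\rho_i+\eps)+4\sqrt2+4\eps\le5\rho_i+6 .
\]
Together with \eqref{light}, \eqref{heavy} and $2\|\zeta\|\|e'\|\le400$, this
gives
\[
\|\zeta^i\|^2-\|\zeta\|^2\le(1800-100\rho_i^2)+142+400+(50\rho_i^2+72)
\le2500-50\rho_i^2 .
\]
So \eqref{inv} persists, and the run is completed.

\emph{The conclusions.} Since $\zeta^M=M(y-A(\bar u+\bar v))$, the first part of
(i) follows from \eqref{inv}. Also $\sum\rho_i^2\le50M$, so
$\|\bar u-x\|\le\sqrt{50}+2\le10$, and \eqref{top} gives the second part.
Averaging \eqref{pen} shows that
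$\|\bar u_{\ov U}\|_{\omega,1}\le\|x_L\|_{\omega,1}+\eps\sqrt b$. Subtracting
$\|\bar u_L\|_{\omega,1}$ gives the first part of (ii). Each $\rho_i$ is at most
$8/\eps$, so \eqref{cone} gives $\mu_U(u^i)^2\le81\eps^2b\le\eps b$, which
implies the second part. Finally, the $v^i$ have disjoint supports, so
$\|\bar v\|\le2/\sqrt M=2\eps$.
\end{proof}

\begin{lemma}\label{close}
The candidate of this run satisfies $\|x-\bar u-\bar v\|\le260\,\eps/\gamma$.
\end{lemma}
\begin{proof}
Let $f=x'+x_H-\bar u$ and $h=f-\bar v$. By (i) and \eqref{small},
\[
\|Ah\|\le54\eps,\qquad\|x_H\|\le\|f_H\|+\eps .
\]
Apply Lemma \ref{sample} to $p=f_{\ov S}=-\bar u_{\ov S}$ with $k=(t-1-\eps)b$ and
$c=\eps b$. (If $b=0$, then $p=0$ by (ii); take $\tilde p=0$ and $D=\emptyset$.)
By (ii), the resulting $D$ and $\tilde p$ satisfy
\[
\|\tilde p\|_{\omega,0}\le(t-1)b,\qquad
\E\|\tilde p_{\ov D}\|^2\le\frac{(\|f_L\|+\eps)^2}{t-1-\eps}.
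\]
Independently, let $\tilde v$ be the average of $t-1$ independent uniform draws
from $v^1,\dots,v^M$. By (iii),
\[
\|\tilde v\|_{\omega,0}\le(t-1)\omega(H),\qquad
\E\|\tilde v-\bar v\|^2\le\frac{\|x_H\|^2}{t-1}\le\frac{(\|f_H\|+\eps)^2}{t-1}.
\]
Put $V=S\cup D$ and $\tilde h=f_S+\tilde p-\tilde v$, so that $\E\tilde h=h$.
Since $D\subseteq\supp\tilde p$, \eqref{split} gives
\[
\omega(V\cup\supp\tilde h)\le s+(t-1)(b+\omega(H))\le ts .
\]
Now $\tilde h+\bar v=f_V+\tilde p_{\ov D}-(\tilde v-\bar v)$. The first two terms
have disjoint supports, and the third is centered and independent of them. Let
$Y=\|f_V\|+2\eps$. As $L$ and $H$ are disjoint subsets of $V$,
\[
\E\|\tilde h+\bar v\|^2\le\|f_V\|^2+
\frac{(\|f_L\|+\eps)^2+(\|f_H\|+\eps)^2}{t-1-\eps}\le\theta^2Y^2,
\qquad\text{where }\theta^2=\frac{t-\eps}{t-1-\eps}.
\]
We have $\theta\le\sqrt{t/(t-1)}+\eps$, so $\theta\le3/2$ and
$\delta\theta\le1-\gamma/2$. Lemma \ref{rip}(b) and $\|\bar v\|\le2\eps$ give
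\[
Y-4\eps\le\|h_V\|\le\delta(\theta Y+2\eps)+54\sqrt2\,\eps .
\]
Hence $\gamma Y/2\le83\eps$. By Jensen's inequality,
$\|f\|=\|\E(\tilde h+\bar v)\|\le\theta Y\le249\eps/\gamma$. The lemma follows
from $x-\bar u-\bar v=f+x_B-\bar v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $y=Ax^s+\xi$ with $\xi=A(x-x^s)+e$. The iterates are $(\omega,s)$-sparse by
construction, so
\begin{equation}\label{res}
\|x^s-x^n\|\le(r_n+\|\xi\|)/\sqrt{1-\delta}.
\end{equation}
Suppose $r_n>\|\xi\|/\eps$. Then $\|x^s-x^n\|\le R$ and $\|\xi\|\le\eps R$, so the
two lemmas apply to the signal $x^s/R$ with center $x^n/R$. By Lemma \ref{close},
\eqref{round} and the choice of $\eps$,
\[
r_{n+1}\le\sqrt2\,(1+\sqrt2)\frac{260\eps R}{\gamma}+\eps r_n
\le\frac{1800\,\eps\,r_n}{\gamma\sqrt{1-\delta}}\le\tau r_n,
\qquad\text{where }\tau=\frac12\sqrt{\frac{1-\delta}{1+\delta}} .
\]
In all cases $r_{n+1}\le r_n$. Hence $r_n\le\max\{\tau^nr_0,\|\xi\|/\eps\}$, where
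$r_0\le\sqrt{1+\delta}\,\|x^s\|+\|\xi\|$. For $n\ge1$, \eqref{res} now gives
\[
\|x^s-x^n\|\le2^{-n}\|x^s\|+\frac{2+1/\eps}{\sqrt{1-\delta}}\,\|\xi\|.
\]
This is trivial for $n=0$, and \eqref{bound} follows.

A node has $\exp(O(\eps^{-10}\log(1/\eps)))$ runs. Each has at most
$KM+2\eps^{-11}$ suspects, and the tree has depth at most $K$. A search therefore
has $\exp(O(\eps^{-18}\log(1/\eps)))$ runs. By Lemmas \ref{soft} and \ref{proj}
below, one run and the evaluation of its candidate take $O(M)$ products and
$O(M(m+KN+N\log N))$ further operations.
\end{proof}

\begin{corollary}\label{instance}
If in addition $\|\omega\|_\infty^2\le ts$, then
\[
\|x-x^n\|\le2^{-n}\|x^s\|+(1+\sqrt2\,C)
\Big(\|x-x^s\|+\frac{\|x-x^s\|_{\omega,1}}{\sqrt s}+\|e\|\Big).
\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{rip}(a) to $x-x^s$ in \eqref{bound}.
\end{proof}

No decoder satisfies such a bound if $\omega_N^2>ts$. In that case the isometry
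condition ignores the last column, and we may set it equal to $\lambda$ times the
first. The signals $(1,0,\dots,0)$ and $(0,\dots,0,1/\lambda)$ then give the same
data, and the bound cannot hold for both once $n$ and $\lambda$ are large.

\subsubsection{Optimality of the Threshold}
For a sparse signal, the case $n=1$ of \eqref{bound} reads
\begin{equation}\label{one}
\|x-\hat x\|\le\tfrac12\|x\|+C\|e\| .
\end{equation}
Above $\sqrt{1-1/t}$, even this cannot be achieved with boundedly many products.
The proof uses the rank-one examples known to defeat $\ell_1$ minimization
\cite{DG,CZ}. We hide their kernel by a resisting oracle \cite{NY} in the
deterministic case, and by Gaussian noise, following \cite{SER}, in the
randomized case.

\begin{theorem}\label{lower}
Fix $t\ge2$, $\sqrt{1-1/t}<\delta<1$, $C>0$ and $\alpha\ge0$, and let
$\omega_j=j^{\alpha/2}$. There is $c>0$ such that the following holds for
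infinitely many $N$ and a suitable $s\ge\omega_N^2$. Suppose an algorithm receives
$y=Ax+e$, accesses $A$ only through products with $A$ and $A^*$, and achieves
\eqref{one} whenever $\delta_{\omega,ts}\le\delta$ and $x$ is $(\omega,s)$-sparse.
If it is deterministic, it uses at least $cN$ products in the worst case. If it is
randomized and succeeds with probability at least $1/2$, it uses at least
$c\log N$.
\end{theorem}
\begin{proof}
Put $\delta_*=\sqrt{1-1/t}$, $p=1-\delta_*<0.3$ and $\beta=1+\delta_*$. Let
$\eta>0$ be small in terms of $t,\delta,C$, and let $n$ be large. Implied
constants depend only on $t$. Choose an integer $J$ with
$(1+1/J)^\alpha\le1+\eta$, and let $N=(J+1)n$. The last $n$ atoms have prices in
$[w,(1+\eta)w]$, where $w=(Jn)^\alpha$. Put $s=(1+\eta)(p+\eta)nw$. On the other
atoms our signals vanish and our matrices have an identity block, so we work in
$\mathbb R^n$. The matrices will be real and symmetric. At the cost of a factor
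of two, we may assume that all queries are real.

Let $x$ have independent Bernoulli$(p)$ entries, and put
\[
h=x-p\mathbf 1,\qquad\sigma^2=p(1-p)n,\qquad
A_x=\sqrt\beta\,(I-hh^T/\sigma^2),\qquad y=\sqrt\beta\,p\mathbf 1 .
\]
Note that $y$ does not depend on $x$. Call $x$ \emph{typical} if its support size
is within $\eta n$ of $pn$. This has probability $1-o(1)$. A typical $x$ is
$(\omega,s)$-sparse, and both $\|h\|^2$ and $\langle h,x\rangle$ equal
$(1+O(\eta))\sigma^2$. Hence $\|y-A_xx\|=O(\eta\sqrt n)$. If $\omega(T)\le ts$,
then $|T|\le(tp+O(\eta))n$. Using $t-1=\delta_*^2/(1-\delta_*^2)$, we get
\[
\frac{\|h_T\|^2}{\sigma^2}\le\frac{(1-p)^2+(t-1)p^2}{1-p}+O(\eta)
=\frac{2\delta_*}{\beta}+O(\eta).
\]
For a unit vector $u$ supported on $T$, it follows that
$\|A_xu\|^2=\beta(1-|\langle h,u\rangle|^2/\sigma^2)+O(\eta)$ is within
$\delta_*+O(\eta)$ of $1$.

Thus for typical $x$, every $A$ with $\|A-A_x\|=O(\eta)$ has
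$\delta_{\omega,ts}\le\delta$, and $e=y-Ax$ has norm $O(\eta\sqrt n)$. Since
$1-p>0.7$, \eqref{one} then implies $\|x-\hat x\|\le\frac23\|h\|$. Let $v$ be a
unit vector parallel to $\re\hat x-p\mathbf 1$. Success forces
\begin{equation}\label{corr}
\langle h,v\rangle^2\ge\tfrac59\|h\|^2\ge\sigma^2/2 .
\end{equation}

\emph{Deterministic algorithms.} Suppose at most $k\le\eta^2n-1$ queries are made,
and answer them according to $\sqrt\beta I$. Let $P$ project onto the span of the
queries and the resulting $v$. Since $\E\|Ph\|^2\le(k+1)/4$, some typical $x$ has
$\|Ph\|\le\eta\sqrt n$. Replace $h$ by $h-Ph$ in the definition of $A_x$. The new
matrix is within $O(\eta)$ of $A_x$ and agrees with all the answers. But
$\langle h,v\rangle^2\le\eta^2n$, which contradicts \eqref{corr}.

\emph{Randomized algorithms.} Take $A=A_x+\eta n^{-1/2}W$, where
$W=(G+G^T)/\sqrt2$ and $G$ has independent standard Gaussian entries. With
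probability $1-o(1)$ we have $\|W\|\le3\sqrt n$. By \eqref{corr} we can therefore
fix the algorithm's random seed so that $\E\langle h,v\rangle^2\ge\sigma^2/5$. We
may assume that the queries $v_1,\dots,v_k$ are orthonormal. Let $I_i$ be the
mutual information between $x$ and the first $i$ answers.

By Hoeffding's lemma, $\E\exp(\langle h,u\rangle^2)\le\sqrt2$ for every fixed unit
vector $u$. The Donsker--Varadhan inequality then gives
\begin{equation}\label{dv}
\E\langle h,u\rangle^2\le I_i+1
\end{equation}
for every unit vector $u$ determined by the first $i$ answers. Let $P_i$ project
onto $\{v_1,\dots,v_{i-1}\}^\perp$. As $A$ is symmetric, only the part $P_iAv_i$
of the $i$th answer is new. Given $x$ and the earlier answers, the compression of
$W$ to the range of $P_i$ is again a Gaussian orthogonal ensemble, by rotation
invariance (see \cite{SER}). So $P_iAv_i$ is conditionally Gaussian with mean
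$\sqrt\beta\,(v_i-\sigma^{-2}\langle h,v_i\rangle P_ih)$ and covariance
$\eta^2n^{-1}(P_i+v_iv_i^T)$. The increment $I_i-I_{i-1}$ is at most its expected
relative entropy from the Gaussian with mean $\sqrt\beta\,v_i$ and the same
covariance. Using $\|h\|^2\le n$ and \eqref{dv}, we obtain
\[
I_i-I_{i-1}\le C_1\E\langle h,v_i\rangle^2\le C_1(I_{i-1}+1),\qquad
C_1=\frac{\beta}{2\eta^2p^2(1-p)^2}.
\]
Hence $\sigma^2/5\le I_k+1\le(1+C_1)^k$, and $k\ge c\log N$.
\end{proof}

\section{Branching Weighted Thresholding: In Practice}
\subsection{The Thresholding Step}
\begin{lemma}\label{soft}
A minimizer of $J_U$ over a closed Euclidean ball with center $a$ can be computed
in $O(N\log N)$ operations.
\end{lemma}
\begin{proof}
For $j=0,\dots,N$, minimize $\|u_{\ov U}\|_{\omega,1}+\eps^{-2}\omega_j$ over the
points of the ball supported in $U\cup[j]$, where $\omega_0=0$. The best of these
solutions minimizes $J_U$. If the $j$th problem is feasible, it is solved by
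$u_U=a_U$ and $u_i=(|a_i|-\lambda\omega_i)_+\sgn a_i$ for $i\in[j]\setminus U$.
Here $\lambda\in[0,\infty]$ is the largest value for which
\[
\|a_{\ov{U\cup[j]}}\|^2+\sum_{i\in[j]\setminus U}\min\{|a_i|,\lambda\omega_i\}^2
\]
does not exceed the squared radius. As $j$ grows, insert the atoms of
$[j]\setminus U$ into a balanced search tree ordered by $|a_i|/\omega_i$, storing
subtree sums of $|a_i|^2$, $\omega_i|a_i|$ and $\omega_i^2$. One descent and one
square root give $\lambda$ and the optimal value, in $O(\log N)$ operations. Only
the best solution is written out.
\end{proof}

\subsection{Approximate Projection}
We project only after the error has become very small, so a constant-factor
approximation suffices. The classical greedy rule for minimum knapsack
\cite{CFLZ} provides one. We include its short proof.

\begin{lemma}\label{proj}
A map $\Pi$ into the $(\omega,s)$-sparse vectors satisfying \eqref{round} can be
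evaluated in $O(N\log N)$ operations.
\end{lemma}
\begin{proof}
We must discard a set of price at least $w=\omega([N])-s$. If $w\le0$, let
$\Pi(v)=v$. Otherwise start with $Z=\emptyset$ and scan the atoms in increasing
order of $|v_j|/\omega_j$. If $\omega(Z\cup\{j\})<w$, add $j$ to $Z$. If not,
record $Z\cup\{j\}$ (by storing $j$ and the energy of $v$ on this set) and leave
$Z$ unchanged. Obtain $\Pi(v)$ by discarding the recorded set of least energy.

Let $x$ be $(\omega,s)$-sparse and let $Z^*$ be the complement of its support.
Since $\omega(Z^*)\ge w$, there is a first atom $j\in Z^*$ that is not added. Let
$Z$ be the current set at that moment. All atoms of $Z^*\setminus Z$ come after
those of $Z$, and $\omega(Z^*\setminus Z)>\omega(Z\setminus Z^*)$. Hence
$\|v_Z\|\le\|v_{Z^*}\|$. Also $|v_j|\le\|v_{Z^*}\|$. Thus
$\|v-\Pi(v)\|\le\sqrt2\,\|v_{Z^*}\|\le\sqrt2\,\|v-x\|$, which gives \eqref{round}.
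\end{proof}

\subsection{A Variant with Moderate Constants}
Our bound on $Q$ is far too large for BWT to be run as written. If one can afford
$N$ convex programs and has a bound $\sigma$ on the noise, it suffices to guess
the single heaviest atom. For each $j$ with $\omega_j^2\le s$, solve, when
feasible,
\[
u^j\in\arg\min\{\|u_{[j-1]}\|_{\omega,1}:\ \supp u\subseteq[j],\ \|y-Au\|\le\sigma\}.
\]
Let $\hat x$ have least residual among the vectors $\Pi(u^j)$.

\begin{prop}\label{variant}
Let $t\ge2$ be real, $\delta_{\omega,ts}\le\delta<\sqrt{1-1/t}$ and
$\gamma=1-\delta\sqrt{t/(t-1)}$. If $x$ is $(\omega,s)$-sparse and
$\|y-Ax\|\le\sigma$, then $\|x-\hat x\|\le16\sigma/(\gamma\sqrt{1-\delta})$.
\end{prop}
\begin{proof}
Let $S\supseteq\supp x$ be nonempty with $\omega(S)\le s$. Let $j=\max S$,
$b=s-\omega_j^2$ and $h=x-u^j$. Then $\|Ah\|\le2\sigma$, and minimality gives
$\|h_{\ov S}\|_{\omega,1}\le\|h_{S\setminus\{j\}}\|_{\omega,1}\le\sqrt b\,\|h_S\|$.
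Obtain $\tilde h$ by keeping $h_S$ and sampling $h_{\ov S}$ as in Lemma
\ref{sample}, with $k=(t-1)b$ and $c=\omega_j^2$. (If $b=0$, there is nothing to
sample.) With $V=S\cup D$, we have
\[
\omega(V\cup\supp\tilde h)\le s+(t-1)b+\omega_j^2\le ts,\qquad
\E\|\tilde h\|^2\le\tfrac t{t-1}\|h_V\|^2 .
\]
Lemma \ref{rip}(b) gives $\gamma\|h_V\|\le2\sqrt2\,\sigma$, and Jensen's inequality
gives $\|h\|\le4\sigma/\gamma$. By \eqref{round},
$\|y-A\hat x\|\le\|y-A\Pi(u^j)\|\le\sigma+14\sigma/\gamma$. Hence
$\sqrt{1-\delta}\,\|x-\hat x\|\le\|A(x-\hat x)\|\le16\sigma/\gamma$.
\end{proof}

\section{Conclusion and Future Directions}
For every integer $t\ge2$, a guarantee of Jo's form holds for all weights, with a
dimension-free number of products per iteration, below
$\delta_{\omega,ts}=\sqrt{1-1/t}$, and it is impossible above that value. The
knapsack structure of weighted sparsity lowers the threshold of convex
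regularization, but it does not lower this one. Theorem \ref{lower} concerns the
number of products and does not address general polynomial-time algorithms. Three
questions remain.
\begin{enumerate}
\item Can $Q$ be made polynomial in $1/\gamma$ and $1/(1-\delta)$?
\item What is the threshold for arbitrary weights when $t$ is not an integer?
Proposition \ref{variant} covers such $t$, but at a cost that grows with $N$.
\item What happens at the endpoint $\delta=\sqrt{1-1/t}$?
\end{enumerate}

\end{document}
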